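# Federated Conditional Stochastic Optimization across Clients: How Many Examples Must Be Revealed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Objectives such as AUPRC and contrastive losses compare each example with the data of every client, so they are not averages of local objectives. We determine how much data must leave the clients in order to optimize them. For nonconvex problems whose outer function has a Lipschitz Hessian, we give an algorithm that finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-3})$ evaluations and $O(\epsilon^{-2})$ rounds. It publishes only $\tilde O(\epsilon^{-2})$ examples over all clients. Without the Hessian condition, $O(\epsilon^{-7/3})$ published examples suffice.

We prove that $\epsilon^{-2}$ is optimal in the dimension-free setting, even with two clients, a linear outer function and unlimited local computation. Every protocol must upload $\Omega(D\epsilon^{-2})$ bits when examples have $D$ bits and $D$ is large. Moreover, an observer can recover $\Omega(\epsilon^{-2})$ raw examples from the transcript, up to a short list of candidates.

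## 1 Introduction

Conditional stochastic optimization (CSO) covers meta-learning, invariant learning and AUPRC maximization [2, 20]. Wu et al. [1] brought it to federated learning and applied it to online AUPRC maximization. In their formulation, each client takes the inner expectation over its own data. The resulting objective is an average of per-client precision scores. It does not measure the pooled ranking, since shifting all the scores of one client leaves it unchanged.

We study the pooled problem. Client $n\in[N]$ holds a distribution $P^n$ of contexts and a distribution $Q^n$ of inner examples. With $P=\frac1N\sum_nP^n$ and $Q=\frac1N\sum_nQ^n$, the goal is

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{\xi\sim P}\,f_\xi\big(\mathbb E_{\eta\sim Q}\,g_\eta(x,\xi)\big),\tag{1}$$

where $g_\eta(\cdot,\xi):\mathbb R^d\to\mathbb R^{d'}$ and $f_\xi:\mathbb R^{d'}\to\mathbb R$. The clients' distributions may differ arbitrarily.

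For pooled AUPRC, $\xi$ is a positive example, $g$ holds the surrogate counts of positives and of all examples ranked above it, and $f(u)=-u_1/u_2$. Contrastive losses take $f=\log$. Pairwise losses, including AUROC surrogates, take $f(u)=u$.

Usually $\xi$ and $\eta$ belong to different clients, and then neither client can evaluate $g_\eta(x,\xi)$. Federated learning is meant to keep data in place, which raises a basic question. *How many examples have to be revealed to solve Problem (1), and can a suitable encoding avoid revealing them?*

We answer both parts. Our contributions are as follows.

1) We propose a pooled conditional stochastic gradient method (PCSG). Under assumptions of the type used in [1], it draws $O(\epsilon^{-3})$ examples, publishes $O(\epsilon^{-7/3})$ of them, and uses $O(\epsilon^{-2})$ rounds.

2) When $f_\xi$ has a Lipschitz Hessian, an accelerated method (Acc-PCSG) uses $\tilde O(\epsilon^{-3})$ evaluations and $O(\epsilon^{-2})$ rounds, and publishes $\tilde O(\epsilon^{-2})$ examples. On average this is polylogarithmically many examples per round, for any $N$. It keeps no state per data point.

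3) We prove a matching lower bound for arbitrary protocols: $\Omega(D\epsilon^{-2})$ bits must be uploaded. Clients may know their distributions exactly, choose what to send adaptively, and reuse every revealed example at every model.

4) We show that the leakage itself is unavoidable. However many bits a protocol uses, its transcript narrows $\Omega(\epsilon^{-2})$ raw examples down to a short list.

## 2 Related Work

### 2.1 Conditional Stochastic Optimization

Hu et al. [2] obtained sample complexities $O(\epsilon^{-6})$ and $O(\epsilon^{-5})$ on one machine. Wu et al. [1] reached $O(\epsilon^{-5})$ samples and $O(\epsilon^{-2})$ rounds with local inner expectations. Multilevel Monte Carlo [3, 5, 6] and extrapolation [4] give better single-machine rates. In particular, [5] combines multilevel estimators with variance reduction, and we do not claim the $\epsilon^{-3}$ evaluation count as new on one machine.

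We use multilevel telescoping from that literature and recursive estimators from SPIDER [7]. The dyadic schedule of Acc-PCSG follows nested and tree-based variance reduction [8, 9].

### 2.2 Objectives That Couple Clients

FeDXL [10] treats the finite-sum form of (1) by exchanging prediction scores. For linear $f$ it uses $O(\epsilon^{-4})$ samples and $O(\epsilon^{-3})$ rounds. For nonlinear $f$, its sample bound also grows with the local data size. Later work considers cyclic participation [11] and gossip networks [12]. The lower bound in [12] concerns propagation through the network.

The closest work is by Gopalan et al. [13]. They show that two parties can estimate one pairwise expectation by exchanging about $1/\epsilon$ examples, and that this is optimal. Our algorithms use their debiasing idea: private examples are compared with published ones, and other published examples correct the error. Running their protocol at every gradient step would publish about $\epsilon^{-3}$ examples, while their lower bound concerns a single estimate. To our knowledge, the cost of nonconvex optimization had not been determined, even for linear $f$.

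### 2.3 Lower Bounds

The chains of Carmon et al. [14] and Arjevani et al. [15] hide information from a local oracle. That is not enough here, because a revealed example exposes its loss at every $x$. We keep their link-by-link stationarity argument and build a different chain. Our use of one secret per pair of subsets follows replicated secret sharing [16]. The communication argument draws on two-source extractors [17] and query-to-communication lifting [18].

## 3 Preliminary

Let $g(x,\xi)=\mathbb E_{\eta\sim Q}g_\eta(x,\xi)$. Then

$$\nabla F(x)=\mathbb E_\xi\big[\nabla g(x,\xi)^\top\nabla f_\xi(g(x,\xi))\big].$$

We assume $F(x_0)-\inf F\le\Delta$ and call an output $\hat x$ $\epsilon$-stationary if $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Logarithms in the bounds are to base 2.

To draw from $P$ or $Q$, the server picks a uniformly random client, which samples locally and *owns* the draw. A draw is *published* if it is sent to the server and broadcast, and is *private* otherwise. A client can evaluate $g_\eta(x,\xi)$ and its Jacobian if it owns one of the two examples and the other is published.

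**Table 1.** Total cost of an $\epsilon$-stationary point of (1), for fixed $N$. FeDXL1 shares scores of the counted examples.

| Method | Outer function | Evaluations | Rounds | Published examples |
|---|---|---|---|---|
| FeDXL1 [10] | linear | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ | $O(\epsilon^{-4})$ |
| PCSG | Lipschitz gradient | $O(\epsilon^{-13/3})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-7/3})$ |
| Acc-PCSG | Lipschitz Hessian | $\tilde O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Lower bound | linear | – | – | $\Omega(\epsilon^{-2})$ |

### 3.1 Assumptions

The functions are continuously differentiable, and the following conditions hold for every $\xi$ and all arguments. Matrix norms are operator norms unless stated otherwise.

**Assumption 3.1 (Smoothness).** $\nabla f_\xi$ is $S_f$-Lipschitz, and $\mathbb E_\eta\|\nabla g_\eta(x,\xi)-\nabla g_\eta(y,\xi)\|^2\le S_g^2\|x-y\|^2$.

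**Assumption 3.2 (Bounded gradient).** $\|\nabla f_\xi\|\le L_f$ and $\mathbb E_\eta\|\nabla g_\eta(x,\xi)\|^2\le L_g^2$.

**Assumption 3.3 (Bounded variance).** $\mathbb E_\eta\|g_\eta(x,\xi)-g(x,\xi)\|^2\le\sigma_g^2$.

These correspond to the three assumptions of [1], taken uniformly in $\xi$ and with smoothness in mean square. They make $F$ smooth with constant $S_F=S_gL_f+S_fL_g^2$. Acc-PCSG needs one more condition.

**Assumption 3.4 (Lipschitz Hessian).** $\nabla^2f_\xi$ is $\rho_f$-Lipschitz.

This condition is automatic for pairwise losses. It also holds for AUPRC and contrastive objectives whose inner losses lie between two positive constants, after $f$ is modified outside a compact set. We write

$$\sigma=L_g(L_f+S_f\sigma_g),\qquad S=S_g(L_f+S_f\sigma_g)+L_g^2(2S_f+\rho_f\sigma_g)\ \ge S_F.$$

## 4 Proposed Algorithms

### 4.1 Pooled Conditional Stochastic Gradient (PCSG)

PCSG keeps two estimates of the inner function. One is accurate and is built from private data. The other is coarse and is built from published data. Private contexts use the coarse estimate, and a few published contexts correct the difference.

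Given functions $\phi_0,\phi_1,\dots$ of a random example, let $\mathrm{Track}(\phi;B,b,q)$ be the following sequence $y_t$.

- If $q\mid t$, then $y_t$ is the average of $\phi_t$ over $B$ fresh draws.
- Otherwise, $y_t$ is $y_{t-1}$ plus the average of $\phi_t-\phi_{t-1}$ over $b$ fresh draws.

Let $G_t(\eta)$ be the function $\xi\mapsto(g_\eta(x_t,\xi),\nabla g_\eta(x_t,\xi))$. Let $\Phi_\xi(u,J)=[J]^\top\nabla f_\xi(u)$, where $[J]$ is the projection of $J$ onto the Frobenius ball of radius $L_g$.

> **Algorithm 1: PCSG.** Input: an integer $p\ge2$. For $t=0,\dots,p^6-1$:
> 1. Update $\tilde H_t=\mathrm{Track}(G;\,p^6,p^3,p^3)$ with private $\eta\sim Q$.
> 2. Update $\hat H_t=\mathrm{Track}(G;\,p^4,p,p^3)$ with published $\eta\sim Q$.
> 3. Update $v_t=\mathrm{Track}\big(\Phi_\xi(\hat H_t(\xi));\,p^6,p^3,p^3\big)$ with private $\xi\sim P$.
> 4. Update $w_t=\mathrm{Track}\big(\Phi_\xi(\tilde H_t(\xi))-\Phi_\xi(\hat H_t(\xi));\,p^2,p,p\big)$ with published $\xi\sim P$.
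> 5. Set $u_t=v_t+w_t$ and $x_{t+1}=x_t-p^{-3}u_t/\|u_t\|$, with $0/0=0$.
>
> Output a uniformly random $x_t$ with $t<p^6$.

The functions $\tilde H_t$ and $\hat H_t$ are stored through the draws and iterates of the current period. Any client can evaluate $\hat H_t$ at its own contexts. At a published context, $\tilde H_t$ is a sum of terms that the owners of the $\eta$'s compute. An iteration therefore takes $O(1)$ rounds.

**Theorem 4.1.** *Suppose Assumptions 3.1–3.3 hold with the Frobenius norm on Jacobians. Then PCSG satisfies $\mathbb E\|\nabla F(\hat x)\|\le Cp^{-3}$, where $C$ depends only on $\Delta$ and the constants in the assumptions. It uses $O(p^6)$ rounds, $O(p^9)$ draws and $O(p^{13})$ evaluations, and publishes $O(p^7)$ examples.*

**Remark 4.2.** Taking $p=\Theta(\epsilon^{-1/3})$ gives the second row of Table 1. The published fraction of the drawn data is $O(\epsilon^{2/3})$.

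### 4.2 Acc-PCSG

A batch $\mathcal B$ is a list of $m$ pairs $(\eta_j,\tilde\eta_j)$, all entries being independent draws from $Q$. Define

$$\nabla\hat F(x;\xi,\mathcal B)=\Big(\frac1m\sum_j\nabla g_{\tilde\eta_j}(x,\xi)\Big)^{\!\top}\nabla f_\xi\Big(\frac1m\sum_jg_{\eta_j}(x,\xi)\Big).$$

To estimate $\nabla F(x)$, put $\phi(\xi,\mathcal B)=\nabla\hat F(x;\xi,\mathcal B)$. To estimate $\nabla F(x)-\nabla F(y)$, put $\phi(\xi,\mathcal B)=\nabla\hat F(x;\xi,\mathcal B)-\nabla\hat F(y;\xi,\mathcal B)$. In both cases $\phi(\xi,\emptyset)=0$.

A multilevel estimator pairs many contexts with small batches and few contexts with large batches. On each level, we publish the smaller side.

> **Algorithm 2: $\mathrm{Est}_a(x)$ or $\mathrm{Est}_a(x,y)$,** for a power of two $a\ge2$.
> 1. Draw a pool of $a^2$ pairs, and publish the first $a$ pairs.
> 2. For $l=0,\dots,2\log a$, draw $a^2/2^l$ contexts.
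>    - If $2^l\le a$, keep them private. For each context, order the published pairs at random and let $\mathcal B$ be the first $2^l$.
>    - If $2^l>a$, publish them, and let $\mathcal B$ be the first $2^l$ pairs of the pool.
>    - Let $\mathcal B'$ be the first half of $\mathcal B$, or $\emptyset$ if $l=0$. Let $U_l$ be the average of $\phi(\xi,\mathcal B)-\phi(\xi,\mathcal B')$ over these contexts.
> 3. Return $\sum_lU_l$.

Three rounds suffice. In the first, the examples are published. In the second, the clients send partial sums of $g$ for each published context, and the server evaluates $\nabla f_\xi$. In the third, each client sends its share of $\sum_lU_l$ as one vector. Besides the published examples, each client uploads $O(d+ad')$ numbers.

> **Algorithm 3: Acc-PCSG.** Input: $T$, $q=2^K$ and $\alpha=1/(2S)$.
>
> Let $j\ge1$ be the least integer with $4^j\ge(K+1)^2(12(K+j)+5)$, and put $a_k=2^{k+j}$. For $t=0,\dots,T-1$:
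> 1. Let $k$ be the largest integer at most $K$ with $2^k\mid t$.
> 2. If $k=K$, set $u_t=\mathrm{Est}_{a_K}(x_t)$. Otherwise set $u_t=u_{t-2^k}+\mathrm{Est}_{a_k}(x_t,x_{t-2^k})$.
> 3. Set $x_{t+1}=x_t-\alpha u_t$.
>
> Output a uniformly random $x_t$ with $t<T$.

**Theorem 4.3.** *Under Assumptions 3.1–3.4, Acc-PCSG satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le\frac{4S\Delta}{T}+\frac{\sigma^2}{q^2}.$$

*It uses $3T$ rounds and $O((K+1)^4(Tq+q^2))$ draws and evaluations. It publishes $O((K+1)^{5/2}(T+q))$ examples.*

**Corollary 4.4.** *Let $\epsilon\le\min\{\sigma,\sqrt{S\Delta}\}$. Take $T=\lceil8S\Delta/\epsilon^2\rceil$, and let $q$ be the least power of two that is at least $2\sigma/\epsilon$. Then $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$, at a cost of*

$$O\Big(\frac{S\Delta}{\epsilon^2}\Big)\text{ rounds},\qquad\tilde O\Big(\frac{S\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)\text{ evaluations},\qquad\tilde O\Big(\frac{S\Delta}{\epsilon^2}+\frac\sigma\epsilon\Big)\text{ published examples}.$$

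**Remark 4.5.** Each evaluation of $g$ is made by the owner of one specified draw. Each client therefore does a $1/N$ share of them in expectation, which is a linear speedup. The rate $\epsilon^{-3}$ is the optimal one for single-level problems under mean-square smoothness [15].

## 5 Lower Bound

We now allow arbitrary protocols. All parties know $f$ and $g$, each client knows its own distributions exactly, and computation is free. Clients and server exchange bits for finitely many rounds, using private and public coins, and the server outputs $\hat x$. The *transcript* consists of all messages, the public coins and the server's coins.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$ and $S,\Delta,\epsilon>0$. Let $M$ be even with $2\le M\le cS\Delta/\epsilon^2$, and let $D\ge2^{CM}$.*

*There is a symmetric loss $g$ in dimension $d\le2^{CM}$, with $f(u)=u$, whose examples consist of a $D$-bit key and one of $2M$ labels. On every input it satisfies $F(0)-\inf F\le\Delta$ and Assumptions 3.1–3.4, with*

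$$S_g=S,\quad L_g=\sqrt{S\Delta},\quad\sigma_g=\Delta,\quad L_f=1,\quad S_f=\rho_f=0.$$

*There is also a distribution over inputs, with $M$ examples per client, under which every protocol that finds an $\epsilon$-stationary point has both of the following properties with probability at least $9/10$.*

*(a) A list computed from the transcript alone contains more than $M/2$ of the examples of one client. The list has at most $\min\{C_MD^2,\,2^{D/4}\}$ entries, where $C_M$ depends only on $M$.*

*(b) The clients upload at least $MD/4$ bits.*

**Remark 5.2.** With these constants, Acc-PCSG publishes $\tilde O(S\Delta/\epsilon^2)$ examples, and the count of numbers that it sends besides does not depend on $D$. The exchange needed to solve Problem (1) is therefore $\tilde\Theta(S\Delta/\epsilon^2)$ examples in the worst case. For data sets smaller than $cS\Delta/\epsilon^2$, uploading all the distinct examples is optimal up to a constant factor.

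**Remark 5.3.** A list of the same size chosen without the transcript contains any of the examples with probability at most $2^{-D/2}$; see the end of Appendix D. Thus (a) is a reconstruction attack on every protocol, whatever its length.

The proof has two parts. First, we build a smooth loss with an initial gap of $O(\log m)$ whose stationary points determine $m$ secret bits exactly. Each pair of examples needs to know only some of those bits. Repeated tensor squaring doubles the effect of a wrong bit at each link, until even one wrong bit prevents stationarity.

Second, we use one secret for each pair $(A,B)$ of large subsets of two data sets, and make it known only to the pairs in $A\times B$. If half of each data set stays hidden, then the secret indexed by the two hidden halves stays hidden too. There are at most $4^M$ secrets, so a gap of $O(M)$ suffices.

## 6 Conclusion

When a nonconvex objective with a sufficiently smooth outer function couples examples across clients, $\tilde\Theta(\epsilon^{-2})$ examples are necessary and sufficient to exchange. This is about one per gradient step, and it is compatible with $\tilde O(\epsilon^{-3})$ total computation. In the worst case, no encoding keeps that many examples hidden.

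**Limitation.** The hard instances have dimension and example length exponential in $\epsilon^{-2}$, and we do not determine the complexity in polynomial dimension. Without Assumption 3.4, our exponents 2 and $7/3$ do not match. The lower bound concerns general losses and a computationally unbounded observer of all messages. It does not rule out cryptographic protection or savings for particular losses. Conversely, publishing few examples is not a formal privacy guarantee, since gradients may also leak information. We report no experiments.

## References

[1] X. Wu, J. Sun, Z. Hu, J. Li, A. Zhang, H. Huang. Federated conditional stochastic optimization. NeurIPS, 2023.

[2] Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. NeurIPS, 2020.

[3] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.

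[4] L. He, S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. NeurIPS, 2023.

[5] Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084.

[6] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[8] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[9] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[10] Z. Guo, R. Jin, J. Luo, T. Yang. FeDXL: Provable federated learning for deep X-risk optimization. ICML, 2023.

[11] U. Vangapally, W. Wu, C. Chen, Z. Guo. Communication-efficient federated AUC maximization with cyclic client participation. arXiv:2601.01649.

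[12] I. Colin, A. Bellet, S. Clémençon, J. Salmon. On gossip algorithms for machine learning with pairwise objectives. arXiv:2603.24128.

[13] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[15] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[16] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. Globecom, 1987.

[17] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM Journal on Computing, 1988.

[18] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

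[19] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics, 1984.

[20] Q. Qi, Y. Luo, Z. Xu, S. Ji, T. Yang. Stochastic optimization of areas under precision-recall curves with provable convergence. NeurIPS, 2021.

## A Supplementary Material

### A.1 Basic Lemmas

Integrating Assumption 3.2 along a segment gives

$$\mathbb E_\eta\|g_\eta(x,\xi)-g_\eta(y,\xi)\|^2\le L_g^2\|x-y\|^2.\tag{2}$$

**Lemma A.1.** *Let $\phi_t$ take values in a Hilbert space and be determined before the draws that $y=\mathrm{Track}(\phi;B,b,q)$ makes at step $t$. Let $\bar\phi_t$ be its mean over a fresh draw. Suppose that $\mathbb E\|\phi_t-\bar\phi_t\|^2\le V_0$ when $q\mid t$, and that $\mathbb E\|\phi_t-\phi_{t-1}\|^2\le V_1$ otherwise. Then*

$$\mathbb E\|y_t-\bar\phi_t\|^2\le V_0/B+qV_1/b.$$

*Moreover, $\mathbb E\|y_t-y_{t-1}\|^2\le V_1$ when $q\nmid t$.*

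*Proof.* Since the last restart, the error is a sum of martingale differences. The first has second moment at most $V_0/B$, and each of the others at most $V_1/b$. The second claim is Jensen's inequality. ∎

Let $\phi(\xi)$ denote $\phi(\xi,\mathcal B)$ with both batch averages replaced by their expectations. Put $V=\sigma$ in the one-point case and $V=S\|x-y\|$ in the two-point case.

**Lemma A.2.** *Under Assumptions 3.1–3.4, for every $\xi$ and a batch of $m$ pairs, $\|\phi(\xi)\|\le V$ and $\mathbb E\|\phi(\xi,\mathcal B)-\phi(\xi)\|^2\le V^2/m$.*

*Proof.* The first bound follows from $L_fL_g\le\sigma$ and $S_F\le S$.

Write $\mu_x=g(x,\xi)$, $J_x=\nabla g(x,\xi)$ and $w_x=\nabla f_\xi(\mu_x)$, and use hats for the batch versions. The matrices $\hat J$ are independent of the vectors $\hat w$.

In the one-point case the error is $(\hat J_x-J_x)^\top\hat w_x+J_x^\top(\hat w_x-w_x)$. Its $L^2$ norm is at most $(L_gL_f+L_gS_f\sigma_g)/\sqrt m$.

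In the two-point case, let $r=\|x-y\|$. The error equals

$$(\hat J_x-\hat J_y-J_x+J_y)^\top\hat w_x+(\hat J_y-J_y)^\top(\hat w_x-\hat w_y)+(J_x-J_y)^\top(\hat w_x-w_x)+J_y^\top e,$$

where $e=\hat w_x-\hat w_y-w_x+w_y$. By independence and (2), the first three terms have $L^2$ norms at most $r/\sqrt m$ times $S_gL_f$, $S_fL_g^2$ and $S_gS_f\sigma_g$, respectively.

Put $\mu_s=s\mu_x+(1-s)\mu_y$, and define $\hat\mu_s$ likewise. Then

$$e=\int_0^1\nabla^2f_\xi(\hat\mu_s)(\hat\mu_x-\hat\mu_y-\mu_x+\mu_y)\,ds+\int_0^1\big(\nabla^2f_\xi(\hat\mu_s)-\nabla^2f_\xi(\mu_s)\big)(\mu_x-\mu_y)\,ds.$$

Its $L^2$ norm is at most $(S_f+\rho_f\sigma_g)L_gr/\sqrt m$. The four bounds add up to $Sr/\sqrt m$. ∎

## B Proof of the PCSG Algorithm

### B.1 Proof of Theorem 4.1

Let $H_t=\mathbb E_\eta G_t(\eta)$, viewed as an element of $L^2(P)$. Since $\|x_t-x_{t-1}\|\le p^{-3}$, Lemma A.1 applies to $G$ with $V_0=\sigma_g^2+L_g^2$ and $V_1=(L_g^2+S_g^2)p^{-6}$. Hence

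$$\mathbb E\|\tilde H_t-H_t\|^2=O(p^{-6}),\qquad\mathbb E\|\hat H_t-H_t\|^2=O(p^{-4}).$$

When $p^3\nmid t$, the increments of both estimates have second moment $O(p^{-6})$.

The map $\Phi_\xi$ is bounded by $L_fL_g$ and is $(L_f+L_gS_f)$-Lipschitz. Also $\nabla F(x_t)=\mathbb E_\xi\Phi_\xi(H_t(\xi))$.

Lemma A.1 therefore applies to $v_t$ with $V_0=O(1)$ and $V_1=O(p^{-6})$. It applies to $w_t$ with $V_0=O(p^{-4})$ and $V_1=O(p^{-6})$, because $w_t$ restarts whenever the inner estimates do. Both tracking errors have second moment $O(p^{-6})$.

The two tracked means add up to $\mathbb E_\xi\Phi_\xi(\tilde H_t(\xi))$. It follows that $\mathbb E\|u_t-\nabla F(x_t)\|^2=O(p^{-6})$.

Smoothness gives

$$F(x_{t+1})\le F(x_t)-p^{-3}\|\nabla F(x_t)\|+2p^{-3}\|u_t-\nabla F(x_t)\|+\tfrac12S_Fp^{-6}.$$

Summing over the $p^6$ steps proves the stationarity bound.

An average step draws $O(p^3)$ examples and publishes $O(p)$. The functions $\hat H_t$ and $\tilde H_t$ have $O(p^4)$ and $O(p^6)$ terms. On average they are evaluated at $O(p^3)$ and $O(p)$ contexts per step, respectively. This gives $O(p^7)$ evaluations per step. ∎

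## C Proof of the Acc-PCSG Algorithm

### C.1 Proofs of the Intermediate Lemmas

**Lemma C.1.** *The estimator $\mathrm{Est}_a$ has mean squared error at most $(12\log a+5)V^2/a^2$. It publishes fewer than $3a$ examples, draws fewer than $4a^2$, and makes $O(a^2\log a)$ evaluations.*

*Proof.* Condition on the pool. The summands are then independent.

Their conditional means telescope. Indeed, a half batch on level $l$ has the law of a full batch on level $l-1$. This includes the first level with published contexts, because $\phi$ does not depend on the order of a batch. So the conditional mean of the estimate is $\mathbb E_\xi\phi(\xi,\text{pool})$. By Lemma A.2, its mean squared distance from the target is at most $V^2/a^2$.

Unconditionally, each batch is an independent sample that is independent of its context. A summand on level 0 thus has second moment at most $4V^2$. On level $l\ge1$, the bound is $(1+\sqrt2)^22^{-l}V^2\le6\cdot2^{-l}V^2$. Dividing by the number $a^2/2^l$ of contexts, the expected conditional variance is at most $(4+12\log a)V^2/a^2$.

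The estimator publishes $2a$ inner examples and $a-1$ contexts. It draws $2a^2$ inner examples and $2a^2-1$ contexts. Each level costs $O(a^2)$ evaluations. ∎

**Lemma C.2.** *Acc-PCSG satisfies*

$$\sum_{t<T}\mathbb E\|u_t-\nabla F(x_t)\|^2\le\frac{T\sigma^2}{q^2}+\alpha^2S^2\sum_{t<T}\mathbb E\|u_t\|^2.$$

*Proof.* Let $e_s$ be the error of the estimator called at step $s$, and let $k$ be the integer chosen at that step. By Lemma C.1 and the choice of $j$, given the past,

$$\mathbb E\|e_s\|^2\le4^{-k}(K+1)^{-2}V^2.$$

If $k=K$, then $V=\sigma$. Otherwise

$$V^2=S^2\|x_s-x_{s-2^k}\|^2\le2^k\alpha^2S^2\sum_{t=s-2^k}^{s-1}\|u_t\|^2.$$

For a fixed $k$, these ranges of $t$ are disjoint.

Unrolling the recursion writes $u_t-\nabla F(x_t)$ as a sum of at most $K+1$ errors $e_s$, with at most one for each $k$. The error $e_s$ occurs only for $t\in[s,s+2^k)$. By Cauchy–Schwarz, the left side of the claim is at most

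$$(K+1)\Big[\frac{T\sigma^2}{q^2(K+1)^2}+\sum_{k<K}\frac{2^k\cdot4^{-k}\cdot2^k}{(K+1)^2}\,\alpha^2S^2\sum_{t<T}\mathbb E\|u_t\|^2\Big].$$

This implies the claim. ∎

### C.2 Proof of Theorem 4.3

Since $F$ is $S$-smooth,

$$F(x_{t+1})\le F(x_t)-\frac\alpha2\|\nabla F(x_t)\|^2-\frac\alpha2(1-\alpha S)\|u_t\|^2+\frac\alpha2\|u_t-\nabla F(x_t)\|^2.$$

Sum over $t$ and apply Lemma C.2. The terms in $\|u_t\|^2$ can be dropped, because $\alpha^2S^2\le1-\alpha S$. This gives the stated bound.

Each $k<K$ is chosen at most $T/2^k$ times, and $k=K$ is chosen at most $T/q+1$ times. We have $2^j=O((K+1)^{3/2})$. By Lemma C.1, the number of published examples is $O(2^j((K+1)T+q))$. The number of draws and evaluations is $O(4^j(K+1)(Tq+q^2))$. Corollary 4.4 follows by substitution. ∎

## D Proof of the Lower Bound

### D.1 Proofs of the Intermediate Lemmas

**Lemma D.1.** *There is an absolute constant $C_1$ such that the following holds for every $m\ge1$. There are integers $L\le C_1\log(2m)$ and $d\le C_1mL$, a map $\mathrm{dec}:\mathbb R^d\to\{\pm1\}^m$, and functions $\ell(\cdot\,;J,\theta_J)$ on $\mathbb R^d$, indexed by $J\subseteq[m]$ and $\theta_J\in\{\pm1\}^J$, with two properties.*

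*(a) Each function is $C_1$-smooth and $C_1\sqrt L$-Lipschitz. It is at most 2 at the origin and at least $-C_1L$ everywhere. Any two of the functions differ by at most $C_1L$.*

*(b) Let $\theta\in\{\pm1\}^m$, and let $J$ be random with $\Pr(k\in J)\ge1/9$ for every $k$. Put $\bar\ell=\mathbb E_J\,\ell(\cdot\,;J,\theta_J)$. If $\|\nabla\bar\ell(y)\|<1/32$, then $\mathrm{dec}(y)=\theta$.*

*Proof.* Fix $\tau=2^{-9}$, $\beta=2^{21}$ and $\Gamma=4\beta+16$. Choose an absolute constant $\delta>0$ so small that

$$13/\beta+(25+16\Gamma)\sqrt\delta\le\tau/128.\tag{3}$$

Put $\lambda=8(2\Gamma+1)/\delta$ and $L=\lceil\log(m/\delta)\rceil$.

**Step 1: states.** Take unit vectors $v_{+1},v_{-1}\in\mathbb R^2$ with inner product $e^{-\delta/m}$. Define

$$\psi_0(\theta)=\bigotimes_{k=1}^mv_{\theta_k},\qquad\psi_t(\theta)=\psi_{t-1}(\theta)\otimes\psi_{t-1}(\theta)\quad(1\le t\le L).$$

If $\theta$ and $\theta'$ differ in $n$ places, then

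$$\langle\psi_t(\theta),\psi_t(\theta')\rangle=\exp(-\delta2^tn/m).\tag{4}$$

Let $\mathcal K_t(J,\theta_J)$ be the convex hull of $0$ and all $\psi_t(\theta')$ with $\theta'_J=\theta_J$. Let $\mathcal K_t$ be this set for $J=\emptyset$.

The Johnson–Lindenstrauss lemma [19] states that any $n$ points admit a linear map into dimension $O(\delta^{-2}\log n)$ that preserves their squared distances within a factor $1\pm\delta$. Apply it to the points $\pm\psi_t(\theta)$. By polarization and bilinearity, we obtain maps $R_t$ into a common space $\mathbb R^r$, with $r=O(m)$, such that for all $a,b\in\mathcal K_t$,

$$|\langle R_ta,R_tb\rangle-\langle a,b\rangle|\le\delta,\qquad\big|\|R_t(a-b)\|^2-\|a-b\|^2\big|\le4\delta.\tag{5}$$

In particular, $\|R_ta\|\le3/2$.

**Step 2: the losses.** Let $h(z)=\|z\|^2$ for $\|z\|\le2$, and $h(z)=4\|z\|-4$ otherwise. This function is convex, 4-Lipschitz and 2-smooth.

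We use a standard fact. If $\omega$ is convex and continuous on a compact convex set and $R$ is linear, then $y\mapsto\min_a[\omega(a)+\beta h(y-Ra)]$ is convex, $4\beta$-Lipschitz and $2\beta$-smooth. Indeed, it is a partial minimum of a jointly convex function, and subtracting $\beta\|y\|^2$ leaves a minimum of concave functions. The same holds with 1 in place of $\beta$.

On $\mathcal K_{t-1}\times\mathcal K_t$, define

$$\omega(a,b)=2\|a\|^2+\|b\|^2-\langle a\otimes a,b\rangle.$$

Here $\|a\|,\|b\|\le1$, so $\omega$ is nonnegative and 7-Lipschitz. Its second derivative in direction $(u,v)$ is at least $2(\|u\|-\|v\|)^2$, so it is convex. Define links and penalties by

$$\Lambda_t(y,y')=\min_{(a,b)\in\mathcal K_{t-1}\times\mathcal K_t}\big[\omega(a,b)+\beta h\big((y-R_{t-1}a,\ y'-R_tb)\big)\big]-3h(y)-h(y'),$$

$$\pi_t(y;J,\theta_J)=\min_{a\in\mathcal K_t(J,\theta_J)}h(y-R_ta).$$

Each $\Lambda_t$ is $\Gamma$-Lipschitz. Fix $y_0=R_0\psi_0(1,\dots,1)$. For $y=(y_1,\dots,y_L)\in\mathbb R^{rL}$, set

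$$\ell(y;J,\theta_J)=\sum_{t=1}^L\big[\Lambda_t(y_{t-1},y_t)+\lambda\pi_t(y_t;J,\theta_J)\big].$$

Every block occurs in at most three terms, and each term has bounded Lipschitz and smoothness constants. This gives the first sentence of (a).

At the origin, $\Lambda_1\le2$ and all other terms are at most zero. Finally,

$$h(y)-8\le\pi_t(y)\le h(y),\qquad\Lambda_t(y,y')\ge-3h(y)-h(y').$$

Hence $\ell\ge-12-32L$, and any two losses differ by at most $8\lambda L$. This proves (a).

**Step 3: the links near the true states.** Fix $\theta$ and write $\psi_t=\psi_t(\theta)$. Say that $y_t$ *has height* $s\in[0,1]$ if $\|y_t-sR_t\psi_t\|\le8\sqrt\delta$. By (4) and (5), $y_0$ has height 1.

We claim that if $y_{t-1}$ has height $s$ and $y_t$ has height $s'$, then

$$|\Lambda_t(y_{t-1},y_t)+s^2(1+s')|\le\tau/128.\tag{6}$$

First take $y_{t-1}=R_{t-1}a_0$ and $y_t=R_tb_0$, where $a_0=s\psi_{t-1}$ and $b_0=s'\psi_t$. The minimum in $\Lambda_t$ is at most $\omega(a_0,b_0)=2s^2+s'^2-s^2s'$.

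For any other $(a,b)$, let $w$ be the norm of the argument of $h$. By (5), $\|(a-a_0,b-b_0)\|\le w+3\sqrt\delta$. Also $\beta h-7w\ge-13/\beta$. So the minimum is at least $\omega(a_0,b_0)-21\sqrt\delta-13/\beta$.

The subtracted terms equal $3s^2+s'^2$ up to $4\delta$. Moving each block by $8\sqrt\delta$ changes $\Lambda_t$ by at most $16\Gamma\sqrt\delta$. Now (3) gives (6).

**Step 4: every block has a height.** Suppose $\|\nabla\bar\ell(y)\|<1/32$, and let $\bar\pi_t=\mathbb E_J\pi_t$. This function is convex and nonnegative, and it vanishes at $0$ and at $R_t\psi_t$.

Block $t$ occurs in at most two links, so $\|\nabla\bar\pi_t(y_t)\|\le(2\Gamma+1)/\lambda=\delta/8$. By convexity, $\bar\pi_t(y_t)\le\delta\|y_t\|/8$. If $\|y_t\|>4$, this contradicts $\bar\pi_t(y_t)\ge4\|y_t\|-12$. Hence $\|y_t\|\le4$ and $\bar\pi_t(y_t)\le\delta/2$.

Let $a_J$ attain the minimum in $\pi_t(y_t;J,\theta_J)$, and let $\bar a=\mathbb Ea_J\in\mathcal K_t$. We have $\|y_t-R_ta_J\|\le4$, and $h(z)\ge\|z\|^2/2$ in this range. Therefore $\mathbb E\|y_t-R_ta_J\|^2\le\delta$. By the bias–variance identity and (5),

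$$\|y_t-R_t\bar a\|\le\sqrt\delta,\qquad\mathbb E\|a_J-\bar a\|^2\le5\delta.$$

In each tensor factor belonging to index $k$, use the orthonormal basis $(v_{\theta_k},v_{\theta_k}^\perp)$. The resulting product basis contains $\psi_t$.

Any other basis vector $e$ has a factor $v_{\theta_k}^\perp$ for some $k$. It is orthogonal to $\mathcal K_t(J,\theta_J)$ whenever $k\in J$. Thus $\mathbb E\langle a_J-\bar a,e\rangle^2\ge\langle\bar a,e\rangle^2/9$. Summing over these $e$ gives

$$\|\bar a-s_t\psi_t\|^2\le45\delta,\qquad s_t:=\langle\bar a,\psi_t\rangle\in[0,1].$$

By (5), $\|R_t(\bar a-s_t\psi_t)\|\le7\sqrt\delta$. So $y_t$ has height $s_t$.

**Step 5: every height is at least $1/2$.** Put $s_0=1$, and suppose that $s_{t-1}\ge1/2>s_t$ for some $t$. Change only block $t$, to

$$y_t'=(1-\tau)y_t+\tau R_t\psi_t.$$

The new block has height $s_t+\tau(1-s_t)\ge s_t+\tau/2$, and $\|y_t'-y_t\|\le2\tau$.

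By convexity, $\bar\pi_t$ does not increase. By (6), $\Lambda_t$ changes by at most $-\tau/8+\tau/64$. If $t<L$, then $\Lambda_{t+1}$ changes by at most $\tau/64$. Hence $\bar\ell(y')-\bar\ell(y)\le-3\tau/32$.

As a function of block $t$, $\bar\ell+4\|y_t\|^2$ is convex. Therefore

$$\langle\nabla\bar\ell(y),y'-y\rangle\le-3\tau/32+16\tau^2=-\tau/16.$$

This gives $\|\nabla\bar\ell(y)\|\ge1/32$, a contradiction. Thus $s_L\ge1/2$.

**Step 6: decoding.** Let $\mathrm{dec}(y)$ maximize $\langle y_L,R_L\psi_L(\theta')\rangle$ over $\theta'$. For $\theta'=\theta$, the value is at least $s_L(1-\delta)-12\sqrt\delta$. For $\theta'\ne\theta$, it is at most $s_L(e^{-1}+\delta)+12\sqrt\delta$, by (4) and (5). The first bound exceeds the second, which proves (b). ∎

We next distribute the secrets. Let

$$\mathcal I=\{(A,B):A,B\subseteq[M],\ |A|,|B|\ge M/2\},\qquad m=|\mathcal I|\le4^M.$$

For $i,j\in[M]$, let $J_{ij}=\{(A,B)\in\mathcal I:i\in A,\ j\in B\}$. For each $k\in J_{ij}$, take a table

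$$H_{ijk}:\{0,1\}^D\times\{0,1\}^D\to\{\pm1\}.$$

There are $\nu\le M^24^M$ tables in all.

An input consists of two tuples of keys, $Z=(z_1,\dots,z_M)$ and $Z'=(z_1',\dots,z_M')$. Let $\mathsf U$ be the uniform distribution on inputs.

Let $\mathcal E$ be the set of inputs for which some $\theta\in\{\pm1\}^{\mathcal I}$ satisfies $H_{ijk}(z_i,z_j')=\theta_k$ for all $i,j$ and $k\in J_{ij}$. Such a $\theta$ is unique. Put $\chi_k(Z,Z')=\theta_k$ on $\mathcal E$, and $\chi_k=0$ elsewhere. Finally, set

$$\gamma=2^{-\nu}4^{-M}/100,\qquad s=\lceil64MD/\gamma^2\rceil,\qquad\kappa=\gamma/(2Ms^2).$$

Call a family of tuples *$A$-distinct* if any two of its members differ in every coordinate in $A$.

**Lemma D.2.** *There are tables for which $\mathsf U(\mathcal E)\ge2^{-\nu}$ and the following holds. For every $k=(A,B)\in\mathcal I$, every $A$-distinct family $\mathcal Z$ and every $B$-distinct family $\mathcal Z'$, each of size at most $s$,*

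$$\Big|\sum_{Z\in\mathcal Z,\ Z'\in\mathcal Z'}\chi_k(Z,Z')\Big|\le\gamma s^2/2.$$

*Proof.* Fill the tables with independent uniform signs. Fix $k$ and the two families, and condition on all tables $H_{ijk'}$ with $k'\ne k$.

Each $\chi_k(Z,Z')$ is then either identically zero or equal to

$$\mathbf 1\{H_{ijk}(z_i,z_j')=1\text{ on }A\times B\}-\mathbf 1\{H_{ijk}(z_i,z_j')=-1\text{ on }A\times B\}.$$

By distinctness, different pairs $(Z,Z')$ use disjoint table entries. The summands are therefore independent, have mean zero, and lie in $[-1,1]$.

Hoeffding's inequality bounds the failure probability by $2e^{-\gamma^2s^2/8}\le2e^{-8sMD}$. There are at most $4^M(2^{MD}+1)^{2s}$ choices of $k$ and the families. The total failure probability is thus at most $e^{-sMD}<2^{-\nu}$.

Over the random tables, $\mathsf U(\mathcal E)$ has mean $2^{m-\nu}\ge2\cdot2^{-\nu}$. Since it is at most 1, it is at least $2^{-\nu}$ with probability at least $2^{-\nu}$. Some choice of tables therefore has both properties. ∎

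Fix such tables. The first $\lfloor N/2\rfloor$ clients each receive the examples $(1,i,z_i)$ for $i\in[M]$. The other clients each receive $(2,j,z_j')$ for $j\in[M]$. Both $P^n$ and $Q^n$ are uniform on the client's examples.

Consider any protocol, and let $\Pi$ be its transcript. Given the inputs, the probability of a transcript is a function of $Z$ times a function of $Z'$. So under $\mathsf U$, the tuples $Z$ and $Z'$ are independent given $\Pi$.

Say that the example $(1,i,z)$ is *listed* if $\mathsf U(z_i=z\mid\Pi)>\kappa$, and define this likewise for the second side. The list is a function of $\Pi$ and has at most $W=2M/\kappa$ entries. Let $A^*$ and $B^*$ be the sets of positions, on the two sides, whose actual examples are not listed.

**Lemma D.3.** *For every $k=(A,B)\in\mathcal I$,*

$$\big|\mathbb E_{\mathsf U}\big[\chi_k\,\mathbf 1\{A^*=A,\ B^*=B\}\mid\Pi\big]\big|\le\gamma.$$

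*Proof.* Fix $\Pi$. Draw $s$ independent copies of $Z$ and $s$ independent copies of $Z'$ from their conditional laws. Keep the copies whose unlisted sets are exactly $A$ and $B$, respectively.

Let $X$ be $s^{-2}$ times the sum of $\chi_k$ over all kept pairs. By conditional independence, $\mathbb EX$ is the quantity to be bounded.

Two copies share an unlisted key at a given position with probability at most $\kappa$. So, except with probability $Ms^2\kappa=\gamma/2$, the kept families are $A$-distinct and $B$-distinct. In that case $|X|\le\gamma/2$ by Lemma D.2, and $|X|\le1$ always. ∎

### D.2 Proof of Theorem 5.1

**The loss.** Apply Lemma D.1 with the index set $\mathcal I$. To the pair of examples $(1,i,z)$ and $(2,j,z')$, in either order, assign the loss

$$\ell\big(\cdot\,;J_{ij},(H_{ijk}(z,z'))_{k\in J_{ij}}\big).$$

To two examples from the same side, assign the loss with $J=\emptyset$.

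Here $L=O(M)$ and $d=2^{O(M)}$. For an absolute constant $C_2$, these losses are $C_2$-smooth and $C_2\sqrt M$-Lipschitz. Their mutual differences, and the initial gap of any average of them, are at most $C_2M$.

Let $\rho=3200C_2\epsilon/S$, and define

$$g_\eta(x,\xi)=\frac{S\rho^2}{C_2}\,\ell(x/\rho),$$

using the loss assigned to $(\xi,\eta)$. This function is $S$-smooth. If $c$ is small enough, then $S\rho^2M\le\Delta$, which gives the stated gap, variance and Lipschitz bounds on every input.

**Stationarity reveals all the secrets.** Draw the input from $\mathsf U(\cdot\mid\mathcal E)$.

A random pair $(\xi,\eta)$ comes from opposite sides with probability at least $4/9$. Given this, each $k$ lies in $J_{ij}$ with probability at least $1/4$. Thus Lemma D.1(b) applies, and $\nabla F(x)=3200\epsilon\,\nabla\bar\ell(x/\rho)$.

Let $\hat\theta=\mathrm{dec}(\hat x/\rho)$, which is a function of $\Pi$. It equals $\theta$ whenever $\|\nabla F(\hat x)\|<100\epsilon$. By Markov's inequality, $\Pr(\hat\theta\ne\theta)\le1/100$.

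**Proof of (a).** Multiply the conditional expectation in Lemma D.3 by $\hat\theta_k$, average over $\Pi$, and divide by $\mathsf U(\mathcal E)\ge2^{-\nu}$. Under the hard distribution, this gives

$$\mathbb E\big[\hat\theta_k\theta_k\,\mathbf 1\{(A^*,B^*)=k\}\big]\le4^{-M}/100.$$

Use $\hat\theta_k\theta_k\ge1-2\cdot\mathbf 1\{\hat\theta\ne\theta\}$ and sum over $k\in\mathcal I$. We obtain

$$\Pr\big(|A^*|\ge M/2\text{ and }|B^*|\ge M/2\big)\le2\Pr(\hat\theta\ne\theta)+1/100\le0.03.$$

So with probability at least $0.97$, more than $M/2$ examples of one side are listed.

The list has size at most $W=4M^2s^2/\gamma=O(M^4D^2\gamma^{-5})$. Hence $\log W\le2\log D+O(5^M)$. This is at most $D/4$ when $D\ge2^{CM}$ and $C$ is large.

**Proof of (b).** Fix the public coins and the server's coins. At most $2^{MD/4+1}$ transcripts contain fewer than $MD/4$ uploaded bits, and each of them has a fixed list.

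Under $\mathsf U$, a fixed list contains more than $M/2$ examples of one side with probability at most $2^{M+1}(W2^{-D})^{M/2}$.

Take a union bound over these transcripts and condition on $\mathcal E$. The probability that the upload is below $MD/4$ and the event in (a) holds is at most

$$2^\nu\cdot2^{MD/4+1}\cdot2^{M+1}\cdot2^{-3MD/8}=2^{\nu+M+2-MD/8}\le1/100,$$

again for large $C$. Thus (a) and (b) hold together with probability at least $0.96$. ∎

For Remark 5.3, a list of $2^{D/4}$ entries chosen independently of the input contains an actual example with probability at most $2^\nu\cdot2^{D/4}\cdot2^{-D}\le2^{-D/2}$.
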